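# The cost of routing restrictions for the robust network loading problem on planar networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare routing schemes for the Robust Network Loading Problem on planar networks with the budgeted uncertainty set. Our upper bounds are polynomial in the flow-cut gap of the network, which a recent preprint shows to be bounded on planar graphs. With that gap bounded, the results are as follows.

Let Γ be the budget. Let Δ be the ratio between the largest and the smallest deviation, among the commodities whose deviation exceeds their nominal demand. With splittable flows, volume and affine routing lose a worst-case factor Θ(min{Γ, log Δ/log log Δ}) against dynamic routing, and static routing loses Θ(√(log Δ)) against volume routing. Static routing on single paths loses Θ(log Δ) against dynamic splittable routing. Hence, when the deviations are comparable, all these policies are within a constant of each other and of the cutset relaxation, whatever the budget and the size of the network.

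For arbitrary deviations, we give a compact linear formulation that approximates dynamic routing within a constant, which affine routing does not. A rounding theorem then yields randomized constant-factor approximation algorithms for all four schemes, with splittable flows and integer capacities.

**Keywords:** robust network loading, budgeted uncertainty, planar networks, cutset inequalities, static routing, volume routing, affine routing, dynamic routing.

## 1 Introduction

In the Robust Network Loading Problem we install integer capacities on the edges of an undirected graph, at minimum cost, so that every demand vector of an uncertainty set can be routed. A standard choice is the budgeted set [5], where at most Γ commodities move from their nominal value to their peak at the same time.

The optimal cost depends on how the flows may react to the demands. *Static* routing [3] fixes the splitting of each commodity in advance, whereas *dynamic* routing imposes no restriction. In between are *affine* routing [18, 21] and its special case *volume* routing [4], where a commodity reacts only to its own demand.

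Mattia and Poss [16] compare the four schemes. They prove that the robust cutset inequalities define facets for all of them under the same assumptions. In their experiments, volume routing recovers much of the saving offered by dynamic routing, while the affine and dynamic problems are much harder to solve. This raises three questions:

- How much can the choice of scheme change the cost?
- How strong are the cutset inequalities?
- Can the dynamic optimum be approached in polynomial time?

The known worst-case answers are mostly negative. With continuous capacities, tree embeddings [9] show that static routing is within O(log n) of dynamic routing on n nodes. Goyal, Olver and Shepherd [10] prove that this is tight on expanders, with an uncertainty set that can be read as a budgeted set with equal deviations. For general polyhedral uncertainty, Al-Najjar, Ben-Ameur and Leguay [2] prove that dynamic routing has no constant-factor approximation unless P = NP, and their networks are series-parallel. To our knowledge, no bound better than O(log n) was known for planar networks with an arbitrary budget.

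We answer the three questions for planar networks. Call a commodity *volatile* if its deviation exceeds its nominal demand. The *spread* Δ is the ratio between the largest and the smallest deviation of a volatile commodity, with Δ = 1 if there is none. Put

$$\ell=\log_2(2\Delta),\qquad \ell^*=\ell/\log_2(2\ell).$$

Let opt(r) be the optimal cost with integer capacities, splittable flows and scheme r. Let opt(path) be the optimal cost for static routing with unsplittable flows. We determine the ratios in Table 1 for every Γ and Δ.

| Ratio | Worst case |
|---|---|
| opt(vol)/opt(dyn) and opt(aff)/opt(dyn) | $\Theta(\min\{\Gamma,\ell^*\})$ |
| opt(stat)/opt(vol) | $\Theta(\sqrt\ell)$ |
| opt(stat)/opt(dyn) | $\Theta(\min\{\Gamma+\sqrt\ell,\ell^*\})$ |
| opt(path)/opt(stat) and opt(path)/opt(dyn) | $\Theta(\ell)$ |

Table 1: Worst-case ratios on planar networks with budget Γ and spread at most Δ, the flow-cut gap being bounded.

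The upper bounds against opt(dyn) also hold against the linear relaxation given by the cutset inequalities. We further obtain constant-factor approximation algorithms for the four schemes with splittable flows. For static, volume and affine routing, these allow any polyhedral uncertainty set.

Every upper bound is proved with an explicit dependence, at most cubic, on the flow-cut gap γ of the network. That γ is bounded on all planar graphs is the planar embedding theorem of the preprint [17], which we use only to replace γ by a constant. Our lower bounds hold on planar graphs whose flow-cut gap was already known to be bounded [7].

The main tool is a random decomposition of the dual graph, in which capacities play the role of lengths. The boundary edges form a sparse backbone. We show that the budget is irrelevant, up to a constant, on the cuts that avoid it.

Several ingredients come from earlier work. Low-diameter decompositions of planar graphs go back to [14]. Selecting primal edges through the dual is used in [13, 19]. The distinction between backbone edges and the others is that of rent-or-buy network design [11], which is related to static routing in [10]. Demands are grouped by magnitude in [20], and our lower bounds use the diamond graphs, as in [12].

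Section 2 gives the models and the results we rely on. Section 3 treats arbitrary uncertainty sets and Section 4 the budgeted one. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Formulations

### 2.1 Routing schemes

Let G(V, E) be a connected planar graph with costs $c_e>0$. Commodity k ∈ K has distinct endnodes $s^k,t^k$, and parallel commodities are allowed. The uncertainty set $\mathcal U\subset\mathbb R_+^K$ is a polytope on which no demand is identically zero. For an integer Γ ≥ 1, the budgeted set is

$$\mathcal U_b=\Big\{d:\ d^k=\bar d^k+\sigma^k\hat d^k,\ \ \sigma\in[0,1]^K,\ \ \sum_k\sigma^k\le\Gamma\Big\}.$$

Each of its vertices corresponds to a set Q of at most Γ commodities at their peak.

A routing assigns to each $d\in\mathcal U$ and k ∈ K a nonnegative $s^k$–$t^k$ flow $f^k(d)$ of value $d^k$. For e = {i, j} we write $f_e=f_{ij}+f_{ji}$. A vector $x\in\mathbb R^E_+$ *supports* the routing if $\sum_k f^k_e(d)\le x_e$ for all e and d. The routing is

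- static if $f^k(d)=y^kd^k$;
- volume if $f^k(d)=f^{0k}+y^kd^k$;
- affine if $f^k(d)=f^{0k}+\sum_h y^{kh}d^h$;
- dynamic if it is unrestricted.

In the policy *path*, the routing is static and each $y^k$ is a single path. The value opt(r) is the least cost of an integer vector that supports a routing of type r.

### 2.2 The cutset relaxation

For S ⊆ V, let δ(S) be the corresponding cut and let $x(S)=\sum_{e\in\delta(S)}x_e$. We say that S *separates* a pair of nodes if it contains exactly one of them. Let $d_J(S)$ be the total demand of the commodities of J ⊆ K separated by S, and let $d(S)=d_K(S)$. Define

$$\mathcal C=\Big\{x\ge0:\ x(S)\ge\max\{1,\max_{d\in\mathcal U}d(S)\}\ \text{ for every $S$ that separates a commodity}\Big\}$$

and $\mathrm{cut}=\min\{c^Tx:x\in\mathcal C\}$. These constraints are implied by the robust cutset inequalities of [16]. Therefore

$$\mathrm{cut}\le\mathrm{opt}(dyn)\le\mathrm{opt}(aff)\le\mathrm{opt}(vol)\le\mathrm{opt}(stat)\le\mathrm{opt}(path).$$

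The other unsplittable policies of [16] lie between opt(dyn) and opt(path).

The *flow-cut gap* γ ≥ 1 of G is the least number with the following property. For all capacities z ≥ 0 and all demands D between nodes of G, if D(S) ≤ z(S) for every S, then D can be routed within γz.

It equals the worst distortion needed to embed a shortest-path metric of G into $L_1$ [12]. It is at most 2 on series-parallel graphs, and it is bounded on subgraphs of iterated 2-sums of $K_4$ [7]. By [17] it is bounded on planar graphs. In our algorithms, γ may be replaced by any known upper bound.

### 2.3 Known results

**Theorem 1** ([1]). *There is an absolute constant β ≥ 1 with the following property. Given a planar multigraph with lengths z ≥ 0 and a number R > 0, one can sample in polynomial time a partition of the nodes into clusters such that:*

1. *any two nodes of a cluster are joined, inside the cluster, by a path of length at most R;*
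2. *each edge e joins different clusters with probability at most $\beta z_e/R$.*

The second result is the dual form of the 0-extension theorem of [6]. See [15] and [8, Theorems 3.4 and 3.7].

**Theorem 2.** *There is an absolute constant κ ≥ 1 with the following property. For every planar graph with capacities x ≥ 0 and every nonempty W ⊆ V, there is a random map π: V → W, equal to the identity on W, such that the demands*

$$D_{ab}=\sum_{\{u,v\}\in E}x_{uv}\Pr\big[\{\pi(u),\pi(v)\}=\{a,b\}\big],\qquad a\ne b\in W,$$

*can be routed within κx.*

All constants hidden in O(·) and Ω(·) below are absolute.

## 3 General results

The results of this section do not depend on the form of $\mathcal U$.

### 3.1 Backbones

**Lemma 3.** *Let $z\in\mathbb R^E_+$ and R > 0. One can sample in polynomial time a set F ⊆ E with $\Pr[e\in F]\le\beta z_e/R$ for all e, such that every outcome has the following properties.*

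1. *If δ(S) ∩ F = ∅, there are sets $S_1,\dots,S_p$ with $z(S_i)\le4R$ and $\sum_iz(S_i)\le4z(S)$, such that every pair separated by S is separated by some $S_i$.*
2. *For every S there is S′ with δ(S′) ∩ F = δ(S) ∩ F and $z(S')\le\sum_{e\in\delta(S)\cap F}(z_e+2R)$.*
3. *Let $(W,F_W)$ be a component of (V, F), and let D be demands between nodes of W. Suppose that D(S) ≤ αz(S) whenever $\delta(S)\cap F\subseteq F_W$. Then D can be routed on $F_W$ with load at most $\alpha\gamma(z_e+2R)$ on each edge e.*

*Proof.* Let $G^*$ be a planar dual of G, with its edges identified with E. The cuts of G are exactly the edge sets having even degree at every node of $G^*$.

Apply Theorem 1 to $G^*$ with lengths z. Let F consist of the edges that join different clusters and of the edges with $z_e>R$. The probability bound holds, since it is trivial when $z_e>R$.

Choose a center in each cluster. For each dual node v, fix a path $T_v$ of length at most R from v to its center, inside the cluster. These paths avoid F. The rest of the proof is in three parts.

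*Part 1.* The set δ(S) is an edge-disjoint union of dual cycles. Each lies in one cluster and has only edges of length at most R. We keep the cycles of length at most 4R as they are.

A cycle of length L > 4R is split into consecutive arcs of length between R and 2R, except that the last may be shorter. There are at most L/R + 1 arcs. Close each arc, with ends u and v, by adding $T_u$ and $T_v$ modulo 2. This gives a cut of G of capacity at most 4R. The symmetric difference of these cuts is the cycle, and their total capacity is at most L + 2R(L/R + 1) ≤ 4L.

We have written δ(S) as a symmetric difference of cuts $\delta(S_i)$ with the required capacities. A path that crosses δ(S) an odd number of times does the same for some $\delta(S_i)$.

*Part 2.* Start from δ(S) ∩ F and add $T_v$, modulo 2, for each of the two dual ends v of each of its edges. Every cluster contains an even number of these ends. Indeed, δ(S) has even degrees in $G^*$, and an edge outside F has both ends in one cluster. Hence the resulting set has even degrees, so it is a cut δ(S′). It has the required intersection with F and the required capacity.

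*Part 3.* Given S, apply Part 2 to S ∩ W. We obtain S′ with $\delta(S')\cap F=\delta(S)\cap F_W$. Since $F_W$ connects W, the sets S and S′ separate the same pairs of W. Thus

$$D(S)=D(S')\le\alpha z(S')\le\alpha\sum_{e\in\delta(S)\cap F_W}(z_e+2R).$$

Now apply the definition of γ, with capacity zero outside $F_W$. □

### 3.2 Integer capacities

**Theorem 4.** *Given $x\in\mathcal C$, one can sample in polynomial time an integer vector x′ with $\mathbb E[x']\le8\beta x$, such that every outcome satisfies:*

1. *$x'\in\mathcal C$, and ⌈γ⌉x′ supports a dynamic routing;*
2. *if x supports a static, volume or affine routing, then ⌈κγ⌉x′ supports a routing of the same type.*

*Proof.* Apply Lemma 3 with z = x and R = 1/5. Let $x'_e=\lceil x_e+2/5\rceil$ for e ∈ F, and $x'_e=0$ otherwise. Then $\mathbb E[x'_e]\le x_e+\frac75\cdot5\beta x_e\le8\beta x_e$.

A set with x(S) ≤ 4/5 separates no commodity. By Lemma 3.1, neither does the node set of a component of (V, F). So each commodity has both endnodes in one component.

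*Part 1.* Given S, take S′ from Lemma 3.2. The endnodes of each commodity are joined by a path in F, so S and S′ separate the same commodities. Since x′(S) ≥ x(S′), we have $x'\in\mathcal C$. By the definition of γ, every $d\in\mathcal U$ can be routed within ⌈γ⌉x′.

*Part 2.* Fix a component $(W,F_W)$, and take π and D from Theorem 2. We have D(S) ≤ κx(S) for all S. By Lemma 3.3, there are unit a–b flows $h^{ab}$ on $F_W$ that route D within κγx′. Let $h^{ba}$ be the reverse of $h^{ab}$, and let $h^{aa}=0$. For each commodity k with endnodes in W, replace $f^k(d)$ by

$$\sum_{(u,v)}f^k_{uv}(d)\;\mathbb E\big[h^{\pi(u)\pi(v)}\big],$$

where the sum is over all arcs.

This is a nonnegative $s^k$–$t^k$ flow of value $d^k$, because π fixes $s^k$ and $t^k$. The original loads are at most x, so the new load on $e\in F_W$ is at most $\sum_{\{a,b\}}D_{ab}h^{ab}_e\le\kappa\gamma x'_e$. Different components use different edges. Finally, each commodity is transformed by a fixed linear map, so the type of the routing is preserved. □

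**Corollary 5.** *On planar networks, the following holds.*

1. *opt(dyn) = O(γ) cut.*
2. *If $\mathcal U$ is given by a linear formulation, the problems with static, volume and affine routing have randomized polynomial-time algorithms with expected approximation ratio O(γ).*

*Proof.* The first claim follows from Theorem 4.1.

For the second, take the compact linear formulation of the scheme with continuous capacities [3, 16, 21]. Add the constraints x(S) ≥ 1 for the sets that separate a commodity; these can be separated by minimum cut computations. This is a relaxation of the integer problem, and its solutions belong to $\mathcal C$. Apply Theorem 4.2 to an optimal solution. □

## 4 The budgeted uncertainty set

From now on $\mathcal U=\mathcal U_b$. Let $x\in\mathcal C$, and let J be a set of commodities whose deviations are at least θ > 0. Then

$$x(S)\ge\min\{\Gamma\theta,\ \hat d_J(S)\}\qquad\text{for all }S.\tag{1}$$

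Indeed, either S separates at least Γ commodities of J, or all those it separates can peak together.

### 4.1 Routing one class of commodities

The next lemma turns a truncated cut condition such as (1) into paths.

**Lemma 6.** *Let t ≥ 1, λ > 0 and $z\in\mathbb R_+^E$. Let J be a set of commodities with $\hat d^k>0$ and $\hat d^k\ge t\bar d^k$. Suppose that, for all S,*

$$z(S)\ge\bar d_J(S),\qquad t\,z(S)\ge\min\{\lambda,\hat d_J(S)\}.$$

*Then there is a joint distribution of a set F ⊆ E and of $s^k$–$t^k$ paths $P^k$, k ∈ J, such that for every edge e,*

$$\Pr[e\in F]\le5\beta t\,z_e/\lambda,\tag{2}$$

$$\sum_{k\in J}\hat d^k\Pr[e\in P^k\setminus F]\le4\gamma t\,z_e,\tag{3}$$

$$\sum_{k\in J}\bar d^k\Pr[e\in P^k]\le19\beta\gamma^2z_e.\tag{4}$$

*Proof.* Dividing the deviations and λ by t, we may assume t = 1. Sample F from Lemma 3 with R = λ/5. This gives (2). Fix an outcome F. We construct the paths in two parts.

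*Part 1: outside F.* If z(S) ≤ 4R < λ, then $\hat d_J(S)\le z(S)$. By Lemma 3.1, $\hat d_J(S)\le4z(S)$ for every S with δ(S) ∩ F = ∅.

Give capacity $4z_e$ to the edges outside F, and capacity $\sum_k\hat d^k$ to the edges of F. The deviations of J, taken all together, now satisfy every cut condition. Hence there are path distributions for which their total load on each e ∉ F is at most $4\gamma z_e$.

Scan each path from its origin. Whenever it is in a new component of (V, F), go directly, inside that component, to the last node of the path in it. The new path meets each component in at most one subpath, made of edges of F. No load outside F has increased.

*Part 2: inside F.* Fix a component $(W,F_W)$. Define demands D on W as follows: a path of commodity k that has probability p and meets W contributes $p\bar d^k$ between its first and last nodes in W.

Let $\delta(S)\cap F\subseteq F_W$, and suppose that S separates these two nodes. By parity, either S separates commodity k, or the path contains an edge of δ(S) \ F. Since $\bar d^k\le\hat d^k$, Part 1 gives

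$$D(S)\le\bar d_J(S)+4\gamma z(S)\le5\gamma z(S).$$

By Lemma 3.3, D can be routed on $F_W$ with loads at most $5\gamma^2(z_e+2R)$. Replace each subpath in W by a random path of this routing with the same ends. Commodities with $\bar d^k=0$ keep their subpaths. Do this for every component.

Edges outside F are unaffected, so (3) holds. The nominal load is at most $4\gamma z_e$ if e ∉ F, and at most $5\gamma^2(z_e+2R)$ if e ∈ F. Since $(z_e+2R)\Pr[e\in F]\le3\beta z_e$, averaging over F gives (4). □

### 4.2 Dynamic routing

Let Θ be the set of positive values taken by the deviations, and let $K_\theta=\{k:\hat d^k\ge\theta\}$. Consider the following linear program in nonnegative variables.

$$
\begin{aligned}
tRNL\qquad\min\ \ &c^Tx\\
\text{s.t. }\ &\bar d\text{ is routed within }x,&&&&\text{(5a)}\\
&\text{there is a unit $s^k$–$t^k$ flow within }x&&k\in K,&&\text{(5b)}\\
&y^{k\theta}\text{ is a unit $s^k$–$t^k$ flow}&&\theta\in\Theta,\ k\in K_\theta,&&\text{(5c)}\\
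&y^{k\theta}_e\le p^{k\theta}_e+x_e/(\Gamma\theta)&&\theta\in\Theta,\ k\in K_\theta,\ e\in E,&&\text{(5d)}\\
&\textstyle\sum_{k\in K_\theta}\hat d^kp^{k\theta}_e\le x_e&&\theta\in\Theta,\ e\in E.&&\text{(5e)}
\end{aligned}
$$

It has $O(|K|^2|E|)$ variables and constraints, the same order as the affine formulation in [16]. The flows for different thresholds are linked only through x.

**Theorem 7.** *On planar networks with budgeted uncertainty, the following holds.*

1. *If x is feasible for tRNL, then $5x\in\mathcal C$.*
2. *If $x\in\mathcal C$, then 5βγx is feasible for tRNL.*
3. *The problem with dynamic routing, splittable flows and integer capacities has a randomized polynomial-time algorithm with expected approximation ratio O(γ²).*

*Proof.* *Part 1.* Fix S. Let T be the largest total deviation of at most Γ commodities separated by S. We show that x(S) ≥ T/4, assuming T > 0.

Let θ be the smallest element of Θ that is at least T/(2Γ). It exists because some deviation is at least T/Γ. The deviations below θ contribute at most T/2 to T, so $\hat d_{K_\theta}(S)\ge T/2$.

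If x(S) ≥ Γθ/2, we are done. Otherwise, (5c) and (5d) give $p^{k\theta}(S)\ge1/2$ for each $k\in K_\theta$ separated by S. Then (5e) gives $x(S)\ge\hat d_{K_\theta}(S)/2\ge T/4$.

With (5a) we obtain $5x(S)\ge\bar d(S)+T=\max_{d\in\mathcal U_b}d(S)$. Constraints (5b) give x(S) ≥ 1 when S separates a commodity.

*Part 2.* Constraint (5a) follows from the definition of γ, and (5b) from the max-flow min-cut theorem.

For each θ, apply Lemma 6 with $J=K_\theta$, nominal demands set to zero, z = x, t = 1 and λ = Γθ. Its hypothesis is (1). Let $y^{k\theta}$ be the expected path flow of commodity k, and put $p_e^{k\theta}=\Pr[e\in P^k\setminus F]$. Inequalities (2) and (3) give (5d) and (5e) for 5βγx.

*Part 3.* By Part 2, an optimal solution x of tRNL costs at most 5βγ opt(dyn). Apply Theorem 4.1 to 5x and output ⌈γ⌉x′. □

### 4.3 Volume and static routing

The following bounds hold edge by edge.

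**Theorem 8.** *Let G be planar, $\mathcal U=\mathcal U_b$ and $x\in\mathcal C$. Then:*

1. *(γ + Γ)x supports a volume routing;*
2. *$O(\gamma^2\ell^*)\,x$ supports a static routing;*
3. *$O(\gamma^3(\Gamma+\sqrt\ell))\,x$ supports a static routing;*
4. *if x supports a volume routing, then $O(\gamma^2\sqrt\ell)\,x$ supports a static routing.*

*Proof.* In Parts 1–3, fix flows $a^k$ of value $\bar d^k$ with $\sum_ka^k_e\le\gamma x_e$.

*Part 1.* By the max-flow min-cut theorem, each commodity has a unit flow $y^k$ with $\hat d^ky^k_e\le x_e$. The volume routing $f^k(d)=a^k+(d^k-\bar d^k)y^k$ has load at most (γ + Γ)x.

*A common construction.* Parts 2–4 use parameters t ≥ 1 and g ≥ 2. A commodity with $\hat d^k\le t\bar d^k$ is routed by the unit flow $a^k/\bar d^k$. These commodities have total load at most (1 + t)γx.

The other commodities are volatile. Let $\theta_0$ be their smallest deviation, put $\theta_j=g^j\theta_0$, and let $J_j$ contain those with $\theta_j\le\hat d^k<g\theta_j$. At most $1+\log_g\Delta$ classes are nonempty, and sums over j refer to these classes. For g = 2 there are at most ℓ of them.

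We apply Lemma 6 to each $J_j$, with data $z^j,\lambda_j$ specified below, and let $y^k$ be the expected path flow of commodity k. Suppose that the commodities of Q peak, where |Q| ≤ Γ. By (2)–(4), the load of the classes on e is at most

$$19\beta\gamma^2\sum_jz^j_e\ +\ 4\gamma t\sum_{j:\,J_j\cap Q\ne\emptyset}z^j_e\ +\ 5\beta t\,\Gamma\max_j\frac{g\theta_jz^j_e}{\lambda_j}.\tag{6}$$

*Part 2.* Take t = 1, $g=2\sqrt\ell$, $z^j=x$ and $\lambda_j=\Gamma\theta_j$. Lemma 6 applies by (1). There are $O(\ell^*)$ classes and $g=O(\ell^*)$, so (6) is $O(\gamma^2\ell^*)x_e$.

*Part 3.* Take $t=\sqrt\ell$, g = 2, $\lambda_j=\Gamma\theta_j$ and

$$z^j_e=\sum_{k\in J_j}a^k_e+x_e/t.$$

The first term gives the nominal hypothesis of Lemma 6. The other hypothesis follows from (1), since $tz^j\ge x$. At most Γ classes meet Q. So the three terms of (6) are at most $x_e$ times

$$19\beta\gamma^2(\gamma+\ell/t),\qquad4\gamma(\gamma t+\Gamma),\qquad10\beta t(\gamma+1).$$

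Their sum is $O(\gamma^3(\Gamma+\sqrt\ell))$.

*Part 4.* Let $a^k$ and $b^k$ be the flows of the given volume routing at the nominal and at the peak demand of k. Then $\sum_ka^k_e\le x_e$, and any Γ of the numbers $b^k_e$ have sum at most $x_e$.

Put $u^k_e=\max\{0,b^k_e-x_e/\Gamma\}$. For each e, fewer than Γ of these numbers are positive, so $\sum_ku^k_e\le x_e$. Take t = 1, g = 2 and

$$z^j_e=\sum_{k\in J_j}(a^k_e+2u^k_e)+\frac{x_e}{\sqrt\ell},\qquad\lambda_j=\frac{\Gamma\theta_j}{2\sqrt\ell}.$$

The nominal hypothesis of Lemma 6 holds. For the other one, suppose $z^j(S)<\lambda_j$. Then $x(S)/\Gamma<\theta_j/2$. Hence every $k\in J_j$ separated by S satisfies

$$\hat d^k\le b^k(S)\le u^k(S)+x(S)/\Gamma\le u^k(S)+\hat d^k/2.$$

Summing gives $\hat d_{J_j}(S)\le z^j(S)$, as required.

Finally, $\sum_jz^j\le(3+\sqrt\ell)x$ and $z^j\le4x$. Thus (6) is $O(\gamma^2\sqrt\ell)x_e$. □

**Corollary 9.** *On planar networks with budgeted uncertainty,*

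$$
\begin{aligned}
\mathrm{opt}(vol)&=O(\gamma^2\min\{\Gamma,\ell^*\})\ \mathrm{cut},\\
\mathrm{opt}(stat)&=O(\gamma^3\min\{\Gamma+\sqrt\ell,\ell^*\})\ \mathrm{cut},\\
\mathrm{opt}(stat)&=O(\gamma^2\sqrt\ell)\ \mathrm{opt}(vol).
\end{aligned}
$$

*Proof.* By Theorem 4, $\mathcal C$ contains an integer vector of cost at most 8β cut. Apply Parts 1–3 of Theorem 8 to it, rounding the multipliers up. For the last bound, apply Part 4 to an optimal integer solution for volume routing. □

We can also bound the loss without reference to the spread.

**Corollary 10.** *Let M = 4Γ|E|. On planar networks with budgeted uncertainty,*

$$\mathrm{opt}(stat)=O(\gamma^3\log M/\log\log M)\ \mathrm{cut}.$$

*Proof.* Let $x\in\mathcal C$ be integer, of cost at most 8β cut. Use the common construction with t = 1, $g=2\sqrt{\log_2M}$, $\lambda_j=\Gamma\theta_j$ and $z^j_e=\sum_{k\in J_j}a^k_e+w^j_e$, where

$$w^j_e=\begin{cases}\min\{2x_e,\lambda_j\}&\text{if }x_e\ge\theta_j/(2|E|),\\0&\text{otherwise.}\end{cases}$$

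If S separates a commodity of $J_j$, then $x(S)\ge\theta_j$. So the edges set to zero account for at most half of x(S), and $w^j(S)\ge\min\{\lambda_j,x(S)\}$. By (1), Lemma 6 applies.

Fix e. The classes with $\lambda_j<2x_e$ contribute at most $4x_e$ to $\sum_jw^j_e$, by a geometric sum. Any other class with $w^j_e>0$ has $2x_e/\Gamma\le\theta_j\le2|E|x_e$, and there are at most $1+\log_gM$ of these. Moreover, $z^j\le(\gamma+2)x$. Substituting in (6) proves the claim. □

### 4.4 Unsplittable flows

**Theorem 11.** *On planar networks with budgeted uncertainty, opt(path) = O(γ²ℓ) cut.*

*Proof.* Let $x\in\mathcal C$ be integer, of cost at most 8β cut. Use the common construction with t = 1, g = 2, $z^j=x$ and $\lambda_j=\Gamma\theta_j$. This time we keep the sampled sets $F_j$ and paths $P^k$ instead of averaging. For each non-volatile commodity, sample a path from the unit flow $a^k/\bar d^k$.

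It is enough to reserve on e:

- the peak demands of the non-volatile commodities that use e;
- the nominal demands of the volatile commodities that use e;
- for each j with $e\notin F_j$, all the deviations of the commodities of $J_j$ that use e;
- for each j with $e\in F_j$, the amount $2\lambda_j$, which covers any Γ deviations of $J_j$.

By (2)–(4), the expected reservation is $O(\gamma^2\ell)x_e$. In particular, it is almost surely zero when $x_e=0$. On the other edges, rounding up adds at most $1\le x_e$. Some outcome therefore has the stated cost. □

For Δ = O(1), all the policies are thus within O(γ²) of the cutset relaxation. Some dependence on γ is necessary in such a bound. Indeed, the deterministic problem is a special case, and for large demands its gap to the cutset relaxation approaches the flow-cut gap in the worst case.

## 5 Worst-case instances

The diamond graph $G_0$ is a single edge, whose ends are its *poles*. The graph $G_{i+1}$ consists of two *branches* in parallel between its poles. Each branch is made of two copies of $G_i$ in series, which share the *middle node* of the branch.

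Thus $G_h$ is series-parallel and has $4^h$ edges, to which we give unit cost. For each i ≤ h, its edges are partitioned into $4^{h-i}$ copies of $G_i$, called the *cells of level i*. We use two properties.

- **(P1)** The edges of a cell of level i split into $2^i$ edge-disjoint paths between its poles.
- **(P2)** For i < h, a cell of level i and one other cell form a branch. Every path of $G_h$ between the poles of the cell uses at least $2^i$ edges of this branch.

The first follows by induction. For the second, one of the two poles is the middle node of the branch. A path from it to the other pole must first reach an end of the branch, at distance $2^i$, using only edges of the branch.

For a commodity between the poles of a cell, we call the branch in (P2) the branch of the commodity.

**Theorem 12.** *For every integer Γ ≥ 1 and every Δ ≥ 1, each of the following holds on some planar instance with budget Γ and spread at most Δ:*

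1. *$\mathrm{opt}(aff)=\Omega(\min\{\Gamma,\ell^*\})\ \mathrm{opt}(dyn)$;*
2. *$\mathrm{opt}(stat)=\Omega(\sqrt\ell)\ \mathrm{opt}(vol)$;*
3. *$\mathrm{opt}(path)=\Omega(\ell)\ \mathrm{opt}(stat)$.*

*Proof.* *Part 1.* Let L be the largest integer with L ≤ Γ and $(2L)^{L-1}\le\Delta$. Then $L=\Omega(\min\{\Gamma,\ell^*\})$. Put

$$q=\lceil\log_2L\rceil,\qquad h=(L-1)q+1,\qquad N=\lfloor\Gamma/L\rfloor\ge\Gamma/(2L).$$

In $G_h$ we use the L levels i = 0, q, …, (L − 1)q. Each cell of such a level has N commodities between its poles, with nominal demand zero and deviation $2^i/N$. The spread is $2^{(L-1)q}\le\Delta$.

We first bound the dynamic cost. Consider a cut with m edges. By (P1), it separates the poles of at most $m/2^i$ cells of level i. So each level contributes a total deviation of at most m, and levels with $2^i>m$ contribute nothing.

At most one used level satisfies $m/L<2^i\le m$. At the lower levels each deviation is at most m/(LN) ≤ 2m/Γ, so any Γ of them total at most 2m. The demand across the cut therefore never exceeds 3m. Since γ ≤ 2 on series-parallel graphs, $\mathrm{opt}(dyn)\le6\cdot4^h$.

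Now let x support an affine routing. Orient the edges arbitrarily, and let $\varphi^k_e(d)$ be the net flow of commodity k on e. Let $w^k_e$ be the coefficient of $d^k$ in this affine function. Comparing the zero demand with the peak of k alone shows that $w^k$ is a signed unit $s^k$–$t^k$ flow.

Let K(e) be the set of commodities whose branch contains e. It has 2LN ≤ 2Γ elements. Choose independent uniform signs $\varepsilon_k$. Put $d^k=(1+\varepsilon_k)\hat d^k/4$ for k ∈ K(e), and $d^k=0$ otherwise. This vector always belongs to $\mathcal U_b$, so

$$x_e\ge\sum_{k\in K(e)}\mathbb E|\varphi^k_e(d)|\ge\sum_{k\in K(e)}\big|\mathbb E[\varepsilon_k\varphi^k_e(d)]\big|=\frac14\sum_{k\in K(e)}\hat d^k|w^k_e|.$$

By (P2) and path decomposition, a commodity of level i has $\sum_e|w^k_e|\ge2^i$ over the edges of its branch. When we sum over e, each used level contributes at least $\frac14\cdot4^{h-i}\cdot2^i\cdot2^i$. Hence $\mathrm{opt}(aff)\ge L4^h/4$, and the ratio is at least L/24.

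*Part 2.* Let $b=\lfloor\sqrt\ell\rfloor$ and h = b². We may assume b ≥ 2, since the ratio is always at least one.

In each cell of $G_h$ of level i ≥ 1, join the two middle nodes by a *chord* of cost $2^i/b$. The chord can be drawn between the two branches, so the graph remains planar. It is a subgraph of an iterated 2-sum of copies of $K_4$. Between the ends of the chord place Γ commodities, with nominal demand $2^i/\Gamma$ and deviation $b2^i/\Gamma$. The spread is $2^{h-1}\le\Delta$.

For volume routing, send each nominal demand on its chord, which receives capacity $2^i$. By (P1), the cell contains $2^i$ edge-disjoint paths of $G_h$ between its middle nodes. Spread the excess $d^k-\bar d^k$ equally over them. A commodity at its peak adds at most b/Γ to an edge of $G_h$, so capacity b suffices there. Therefore

$$\mathrm{opt}(vol)\le b4^h+\sum_{i=1}^h4^{h-i}\cdot2^i\cdot2^i/b=2b4^h.$$

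For static routing, define the height of a node as its distance in $G_h$ from a fixed pole of $G_h$. Chords join nodes of equal height, and each edge of $G_h$ changes the height by one.

Consider a commodity of level i and a path for it other than its chord. From each middle node, this path must reach a pole of the cell inside the corresponding branch. So it uses at least $2\cdot2^{i-1}=2^i$ edges of $G_h$.

Let $\eta_k$ be the fraction of commodity k sent on its chord, in a path decomposition of $y^k$. In the nominal scenario, k contributes at least $(1-\eta_k)4^i/\Gamma$ to the cost of the edges of $G_h$. The Γ commodities of a cell can peak together, so k also contributes at least $\eta_k(b2^i/\Gamma)(2^i/b)=\eta_k4^i/\Gamma$ to the cost of its chord.

Summing over all commodities gives $\mathrm{opt}(stat)\ge h4^h=b^24^h$. The ratio is at least b/2.

*Part 3.* Let h = ⌊ℓ⌋. Each cell of $G_h$ of level i < h has Γ commodities between its poles, with nominal demand zero and deviation $2^i/\Gamma$. The spread is $2^{h-1}\le\Delta$. Splitting each commodity equally over the paths in (P1) shows that unit capacities suffice. So $\mathrm{opt}(stat)\le4^h$.

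Now let x support a static routing on single paths. Let $Q_e$ be the set of commodities whose path and whose branch both contain e. It has at most 2Γ elements of each level. We claim that

$$\sum_{k\in Q_e}\hat d^k\le5x_e.$$

This is clear if $|Q_e|\le\Gamma$. Otherwise, let θ be the Γ-th largest deviation in $Q_e$. The Γ largest deviations total at most $x_e$, and in particular $\Gamma\theta\le x_e$. The others total at most $2\Gamma(\theta+\theta/2+\cdots)\le4x_e$.

Summing over e and using (P2), we get $5c^Tx\ge\sum_{i<h}4^{h-i}\cdot2^i\cdot2^i=h4^h$. The ratio is at least h/5. □

Corollary 9 and Theorems 11 and 12 give Table 1. For the lower bound in its third row, take the worse of the instances in Parts 1 and 2 of Theorem 12.

They also determine the dependence on the size of the network.

**Corollary 13.** *Consider planar networks with at most n nodes, at most one commodity per ordered pair of nodes, and budgeted uncertainty. Given the bound on γ from [17], the worst-case ratio of each of opt(stat), opt(vol) and opt(aff) to opt(dyn) is Θ(log n/log log n).*

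*Proof.* We may assume Γ ≤ |K| ≤ n², so Corollary 10 gives the upper bound. For the lower bound, take Γ = L in Part 1 of Theorem 12. Then N = 1, the graph has $L^{O(L)}$ nodes, and the ratio is at least L/24. □

## 6 Conclusion

On planar networks with budgeted uncertainty, and given the boundedness of their flow-cut gap, the worst-case cost of restricting the routing is governed by the spread of the deviations. If the spread is bounded, one fixed path per commodity is within a constant of the dynamic optimum and of the cutset relaxation. If it is large, the schemes separate at the rates of Table 1. In particular, volume routing can save an unbounded factor over static routing, and affine routing has the same worst-case order as volume routing. The formulation tRNL, of the same order of size as the affine one, approximates the dynamic optimum within a constant for every spread.

We have not optimized the constants. They are too large to predict the differences of a few percent observed in [16], and we have not tested tRNL computationally. Our only use of planar duality is Lemma 3, and we leave open whether an analogue holds on every class of graphs that excludes a fixed minor.
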